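# From Invariants to Verification: Randomized Reductions for the Affine Symmetries of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformation is an invariant of a network if it leaves the output unchanged on every input. Asking whether such a transformation exists takes two quantifiers, while verifying a network takes one. Ensign, Neville, Paul and Venkatasubramanian showed that finding invariants is NP-hard, but gave no matching upper bound.

We show that the second quantifier can be removed, even for continuous groups. For threshold and ReLU networks of any depth with rational weights, a randomized polynomial-time algorithm with a SAT oracle computes the entire group of linear or affine invariants. Their problem FINDGL is therefore equivalent to SAT under randomized Turing reductions. We also treat continuous networks built from sums, products, ReLUs and Pfaffian activations, a class that includes softmax transformers. For these, and for any explicitly given Lie group of affine maps, one round of existential queries over the reals yields, with high probability, a polynomial-size existential formula that defines exactly the invariants. As a consequence, every such continuous network has polynomially many test inputs that decide invariance for all elements of the group at once.

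**Keywords:** Neural Networks, Group Theory, Verification, Existential Theory of the Reals

## 1. Introduction

How much harder is it to discover a property of a network than to check one? Suppose we suspect that a network φ ignores a particular rotation g. We can ask a verifier whether some input x has φ(gx) ≠ φ(x). This is an existential question, and for ReLU networks and rational g it lies in NP.

An explanation of the network has to supply g as well. The question becomes

$$\exists g\neq 1\ \ \forall x:\quad \varphi(gx)=\varphi(x),$$

where both variables range over a continuum. The obvious strategy proposes a candidate, obtains a counterexample and repeats. There is no evident reason for it to stop, since a counterexample may eliminate almost none of the remaining candidates. Nor do random inputs suffice, since a ReLU network can violate a symmetry only on a tiny region.

Ensign et al. (2017) initiated the complexity-theoretic study of this question for neural networks. Their hardness proofs turn a procedure for finding invariants into a procedure for solving NP-complete problems. They leave open whether the implication can be reversed, or whether explanation is harder still. We reverse it for two broad classes of networks.

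### 1.1. Our Contributions

All our results concern exact invariants of networks with real inputs and rational weights. The reductions run in randomized polynomial time with exponentially small error.

We begin with a combinatorial tool (Section 4). If the candidate transformations lie in at most K cosets of the invariant group, then a maximal object of length O(log K), which we call a ladder, separates the invariants from all other candidates. The main work is to confine an infinite group to exponentially many cosets of an unknown subgroup, using only existential statements.

We first do this for continuous networks with ReLUs, products and Pfaffian activations, and for closed groups of affine maps given by a formula and a rational basis of the Lie algebra (Section 5). One round of existential queries, over the reals with the same activations, produces an existential definition of the invariant group. One round also decides whether the group is trivial, or whether two networks agree up to a transformation. When the only nonlinearities are ReLUs and products, deciding whether a linear invariant exists is equivalent to the existential theory of the reals under randomized Turing reductions.

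We then treat piecewise linear networks, including the discontinuous threshold networks of Ensign et al. (Section 6). Here a SAT oracle suffices, and the output is an explicit description of the whole group of linear or affine invariants. In particular, if a nontrivial real matrix is an invariant, then so is a nontrivial rational matrix of polynomial size, and we find one.

## 2. Related Work

The closest upper bound concerns Boolean functions under permutations of their variables (Borchert et al., 1998). That isomorphism problem lies in $\Sigma_2^p$. Agrawal and Thierauf (2000) gave an interactive proof for its complement in which the verifier has an NP oracle, so it is not $\Sigma_2^p$-complete unless the polynomial hierarchy collapses. See Cristiano (2026) for a recent account. Their protocol samples uniformly from a finite group, and it needs an unbounded prover.

For semialgebraic networks, the definition places our problem in the existential-universal theory of the reals (Renegar, 1992; Schaefer and Štefankovič, 2024). We know of no earlier reduction to the existential level for general deep networks. Verifying ReLU networks is NP-complete (Katz et al., 2017), and testing their equivalence is coNP-hard already with three layers (see Gegenfurtner et al., 2026). Hume et al. (2026) show that computing the symmetries shared by a whole architecture is as hard as graph isomorphism.

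Two parts of the problem were already understood. Infinitesimal invariants satisfy linear equations, a fact used by Kayal (2012) for polynomials and by Moskalev et al. (2022) for networks. This describes only the component of the identity. For polynomial or analytic families, generic test inputs certify identities (Heintz and Schnorr, 1980; Sontag, 2002). This fails once ReLUs are present.

Several of our tools are borrowed. Ladders adapt the cube-doubling argument of Babai and Szemerédi (1984). Certifying that a set has interior by placing a finite configuration inside it is in the spirit of Koiran (1999). The local cones of Section 6 come from Nef (1978), and the final sampling step is that of Valiant and Vazirani (1986).

## 3. Preliminaries

Let a group G act on the domain of a function φ. We write

$$\mathrm{Inv}_G(\varphi)=\{g\in G:\ \varphi(gx)=\varphi(x)\text{ for all }x\}.$$

If H denotes this subgroup, then φ∘g = φ∘g′ exactly when Hg = Hg′.

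Fix analytic functions $\sigma_1,\dots,\sigma_r:\mathbb R\to\mathbb R$ such that $\sigma_i'(t)=P_i(t,\sigma_1(t),\dots,\sigma_i(t))$ for rational polynomials $P_i$. Such a list is a *Pfaffian chain*. It may be empty, and all polynomial bounds below may depend on it.

**Definition 1 (Networks)** *A* circuit *is a directed acyclic graph with real inputs, rational constants, and gates computing $+$, $\times$, $\sigma_i$, $\mathrm{ReLU}(t)=\max(t,0)$ or the threshold $\mathbf 1[t\ge0]$. A* continuous network *is a circuit without threshold gates. A* piecewise linear network *uses only rational affine combinations, ReLUs and thresholds. Size means description length in bits.*

One chain can contain exp, the sigmoid, tanh, softplus, the Gaussian density and distribution function, and $\rho(t)=(1+t^2)^{-1/2}$. Iterating the identities

$$\log(e^a+e^b)=a+\mathrm{softplus}(b-a),\qquad (1+a^2+b^2)^{-1/2}=\rho(a)\,\rho(b\rho(a))$$

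then gives softmax, and layer normalization with a positive stabilizing constant.

A *quantifier-free formula* is a Boolean combination of sign conditions on circuit outputs. An *existential formula* quantifies some of its variables existentially. A *verification query* asks whether an existential sentence is true. For the empty chain, these queries form the existential theory of the reals.

We use three known facts.

**(F1)** A set defined by an existential formula of size s, with arbitrary real values substituted for some free variables, has at most $2^{\mathrm{poly}(s)}$ connected components.

This is Khovanskii's bound (Khovanskii, 1991; Gabrielov and Vorobjov, 2004). To put it in the usual form, give each gate a variable, fix all signs, and turn inequalities into equations using extra variables. The set is then a projection of a union of $2^{O(s)}$ Pfaffian varieties, each of bounded degree and with O(s) variables and chain functions.

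**(F2)** For a quantifier-free formula ψ(a,u) of size s, the sets $\{u:\psi(a,u)\}$ form a family of VC dimension poly(s).

This is the bound of Karpinski and Macintyre (1997). Their bound is logarithmic in the number of smooth terms, and fixing the states of the ReLU and threshold gates produces $2^{O(s)}$ such terms.

**(F3)** A feasible finite system of strict and non-strict rational linear inequalities has a rational solution whose size is polynomial in the number of variables and the size of the largest inequality (Schrijver, 1986, Chapter 10). If the system is homogeneous, its solution set contains an integer basis of its linear span, with a bound of the same kind.

**Lemma 2** *Let ψ(a,u) be quantifier-free of size s, with u ranging over $[0,1]^k$ or $\{0,1\}^k$ under the uniform measure. In time poly(s,c) we can sample a set of rational points that, with probability at least $1-2^{-c}$, meets every set $\{u:\psi(a,u)\}$ of measure at least 1/4.*

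**Proof** For $\{0,1\}^k$, combine (F2) with the ε-net theorem (Haussler and Welzl, 1987).

For $[0,1]^k$, (F1) shows that each set meets each axis-parallel line in at most $B=2^{\mathrm{poly}(s)}$ intervals. Replacing one coordinate by a uniform element of $\{0,1/M,\dots,(M-1)/M\}$ therefore changes its measure by at most 2B/M. Take M = 16kB and replace all k coordinates. The sets in question have grid measure at least 1/8, and the ε-net theorem applies on the grid. ■

## 4. Ladders separate finitely many cosets

In this section f is any function, G is any group acting on its domain, and $H=\mathrm{Inv}_G(f)$.

**Definition 3 (Enclosure)** *A set V ⊆ G is a K-*enclosure *if 1 ∈ V and V is a union of at most K cosets Hg.*

Fix a K-enclosure V and put $L=\lceil\log_2K\rceil+2$.

**Definition 4 (Ladder)** *A* ladder *of length k ≤ L is a sequence $(g_1,x_1),\dots,(g_k,x_k)$ with $g_i\in G$ and $f(g_ix_i)\ne f(x_i)$. For $e\in\{0,1\}^L$ and 0 ≤ i ≤ k, let*

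$$w_i(e)=g_k^{e_k}\cdots g_{i+1}^{e_{i+1}},$$

*so that $w_k(e)=1$. The string e is* good *if $w_0(e)\in V$ and*

$$f(w_i(e)\,t)=f(t)\qquad\text{for all }1\le i\le k\text{ and }t\in\{x_i,g_ix_i\}.$$

In words, each $g_i$ fails at $x_i$, while the product of the later elements behaves like an invariant there.

**Lemma 5** *For a ladder of length L, at most a quarter of all strings are good.*

**Proof** We show that a good string e can be recovered from the function $f\circ w_0(e)$. Suppose we know $f\circ w_{i-1}(e)$. Its value at $x_i$ is

$$f(w_i(e)\,g_i^{e_i}x_i)=f(g_i^{e_i}x_i).$$

This value reveals $e_i$, because $f(g_ix_i)\ne f(x_i)$. Composing with $g_i^{-e_i}$ then gives $f\circ w_i(e)$, and we continue.

Since $w_0(e)\in V$, there are at most K possible functions $f\circ w_0(e)$. Hence at most $K\le 2^L/4$ strings are good. ■

We cannot inspect all strings, so we use a sample $E\subseteq\{0,1\}^L$. An *E-ladder* is a ladder for which every e ∈ E is good. The empty ladder is one. An element g ∈ G *passes* an E-ladder if, for all e ∈ E,

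$$g\,w_0(e)\in V\quad\text{and}\quad f(g\,w_i(e)\,t)=f(t)\ \text{ for all }1\le i\le k,\ t\in\{x_i,g_ix_i\}.\tag{1}$$

**Lemma 6** *Every element of H passes every E-ladder. If g passes an E-ladder of length k < L and f(gx) ≠ f(x), then appending (g,x) gives an E-ladder of length k+1.*

**Proof** The first claim follows from HV = V and f∘h = f for h ∈ H.

For the second, the new products are $g^{e_{k+1}}w_i(e)$ for i ≤ k, and the identity for i = k+1. If $e_{k+1}=0$, the required conditions held already. If $e_{k+1}=1$, they are (1). ■

Consequently, if there is no E-ladder of length L, the elements that pass a longest E-ladder are exactly the invariants.

## 5. Invariants of continuous networks reduce to verification

Rotations preserving a network need not have rational entries, so in this section we ask for a definition of the group.

**Problem 5.1 (DEFINEINV)**

***Input:*** *A continuous network $\varphi:\mathbb R^n\to\mathbb R^\ell$, and a closed group G of invertible affine maps, given by an existential formula and a rational basis of its Lie algebra.*

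***Output:*** *An existential formula Γ such that Γ(g) holds exactly when $g\in\mathrm{Inv}_G(\varphi)$.*

The general linear, orthogonal, Euclidean, affine and Lorentz groups are admissible, as is the group of permutation matrices.

**Theorem 7** *On inputs of size s, DEFINEINV can be solved with probability at least $1-2^{-s}$ in randomized polynomial time, using one round of verification queries.*

**Proof** Replace φ by the scalar network $f(x,y)=\langle y,\varphi(x)\rangle$, with G acting trivially on y. The invariants are unchanged. From now on n is the input dimension of f, $H=\mathrm{Inv}_G(f)$, $\mathfrak g$ is the Lie algebra of G, and $q=\dim\mathfrak g$. Since f is continuous, H is closed and hence is a Lie subgroup. Let $H^0$ be its identity component.

Fixing each ReLU to be the identity or zero turns every gate into an analytic function on $\mathbb R^n$. Finitely many functions arise this way. Let U be the complement of the zero sets of those that are not identically zero. Then U is open and has full measure, and on U the states of the ReLUs are locally constant.

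Compute a formal gradient ∇f by the chain rule, taking the threshold as the derivative of ReLU. It has a circuit of polynomial size, and it equals the true gradient on U. Define a linear functional on $\mathfrak g$ by

$$\lambda_x(\xi)=\nabla f(x)\cdot\frac{d}{dt}\Big|_{t=0}\exp(t\xi)\,x,$$

and let $m^*$ be the dimension of the span of $\{\lambda_x:x\in U\}$.

**Lemma 8** $\dim H\ge q-m^*$.

**Proof** Let ξ be annihilated by every $\lambda_x$ with x ∈ U. By Fubini's theorem, for almost every x the point exp(tξ)x lies in U for almost every t. For such x, the function t ↦ f(exp(tξ)x) is locally Lipschitz and has derivative zero almost everywhere. It is therefore constant. By continuity this holds for all x, so ξ lies in the Lie algebra of H. ■

Call a tuple $\mathbf x=(x_1,\dots,x_m)$ *regular* if $\lambda_{x_1},\dots,\lambda_{x_m}$ are linearly independent. This is a quantifier-free condition of polynomial size, expressed by a Gram determinant. The empty tuple is regular.

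For each 0 ≤ m ≤ q, use Lemma 2 to choose $R_m\subset[0,1]^{nm}$ that meets every set of measure at least 1/4 in the two families

$$\{u:\ z+\delta u\text{ is not regular}\},\qquad \{u:\ f(gx_j)\ne f(x_j)\text{ for some }j,\text{ where }\mathbf x=z+\delta u\}.$$

Here z, δ and g are arbitrary real parameters. Assume that these choices succeed.

A *frame of order m* is a pair (z,δ) with δ > 0 such that z+δu is regular for every $u\in R_m$. For a frame, regular tuples fill more than 3/4 of the cube $z+\delta[0,1]^{nm}$. Some of them lie in $U^m$, so $m\le m^*$. Conversely, the regular tuples in $U^{m^*}$ form a nonempty open set, which contains a cube. Thus $m^*$ is the largest order of a frame.

To each frame we attach the set

$$V=\{g\in G:\ f(gx_j)=f(x_j)\text{ for all }j\text{ and all }\mathbf x\in z+\delta R_m\}.$$

**Lemma 9** *For every frame of order $m^*$, the set V is a K-enclosure, where $K=2^{\mathrm{poly}(s)}$ does not depend on the frame.*

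**Proof** Clearly 1 ∈ V and HV = V. It remains to count cosets. For a tuple **x** of length $m^*$, let

$$Z_{\mathbf x}=\{g'\in G:\ f(g'x_j)=f(x_j)\text{ for all }j\}.$$

By (F1), this set has at most $B=2^{\mathrm{poly}(s)}$ components.

Fix g ∈ V. By the choice of $R_{m^*}$, more than half of the tuples **x** in the cube are regular and satisfy $g\in Z_{\mathbf x}$. On $U\cap g^{-1}U$, the function f∘g − f agrees locally with one of finitely many analytic functions. Almost every zero of f∘g − f is therefore an interior point of its zero set. So for more than half of the cube, the tuple **x** is regular, lies in $U^{m^*}$, and satisfies

$$f\circ g=f\ \text{ on a neighborhood of each }x_j.\tag{2}$$

For such a tuple we claim that $H^0g$ is a connected component of $Z_{\mathbf x}$. By (2), $f(gvx_j)=f(vx_j)$ for all v ∈ G near the identity. By regularity, the map $v\mapsto(f(vx_j))_j$ is a submersion at the identity. Hence, near g, the set $Z_{\mathbf x}$ is a manifold of dimension $q-m^*$.

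This manifold contains the part of $H^0g$ near g, and $H^0g$ has at least that dimension by Lemma 8. So $H^0g$ contains a neighborhood of g in $Z_{\mathbf x}$. Left multiplication by $H^0$ preserves $Z_{\mathbf x}$, so $H^0g$ is open in $Z_{\mathbf x}$. It is also closed and connected, which proves the claim.

Now take N distinct cosets $H^0g$ in V and a uniformly random tuple in the cube. In expectation, more than N/2 of these cosets are components of $Z_{\mathbf x}$. Thus N ≤ 2B, and we may take K = 2B. ■

Let $L=\lceil\log_2K\rceil+2$. Writing $g^{e}=eg+(1-e)I$, the statement "e is not good" becomes a quantifier-free formula of polynomial size. Its parameters are the frame and the ladder. It need not mention membership in G, since products of ladder elements lie in G automatically.

For each m, apply Lemma 2 to this formula for ladders of length L, obtaining $E_m\subseteq\{0,1\}^L$. If this choice succeeds, then by Lemmas 5 and 9 no frame of order $m^*$ has an $E_{m^*}$-ladder of length L.

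For 0 ≤ m ≤ q and 0 ≤ k ≤ L, let $\Gamma_{m,k}(g)$ be the following existential formula of polynomial size:

> g ∈ G, and there exist a frame of order m and an $E_m$-ladder of length k for that frame, such that g passes the ladder.

The algorithm asks all the queries $\Gamma_{m,k}(1)$. It returns $\Gamma_{m,k}$ for the lexicographically largest pair (m,k) with a positive answer.

The identity passes every $E_m$-ladder. So $m=m^*$, and k < L is the greatest length of an $E_{m^*}$-ladder over all frames of that order. By Lemma 6, every element of H satisfies $\Gamma_{m,k}$. By the same lemma, an element outside H that satisfied it would yield a longer ladder. Hence $\Gamma_{m,k}$ defines H.

Finally, choose c in the O(q+1) applications of Lemma 2 so that the total failure probability is at most $2^{-s}$. ■

### 5.1. Polynomially many inputs certify invariance

**Corollary 10** *For φ and G as in Problem 5.1, there is a set T of poly(s) real inputs such that g ∈ G is an invariant if and only if φ(gx) = φ(x) for all x ∈ T.*

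**Proof** Fix successful samples, and a frame and ladder attaining the largest pair (m,k). Since all sampled strings are good, (1) says that f∘g = f at the points $w_i(e)t$ and at the images under $w_0(e)$ of the sampled frame points. Let T consist of these points with the auxiliary coordinates y dropped. ■

Continuity cannot be omitted. The threshold 1[x ≥ 0] has no nontrivial translation invariant, but on any finite set it agrees with all sufficiently small positive shifts of its argument.

### 5.2. Decision problems need only one round

**Corollary 11** *For continuous networks φ and ψ and a group G as in Problem 5.1, each of the following can be decided in randomized polynomial time with one round of verification queries:*

1. *whether φ has an invariant g ≠ 1 in G;*
2. *whether φ∘g = ψ for some g ∈ G.*

*For the empty chain and $G=GL_n(\mathbb R)$, the first problem is equivalent to the existential theory of the reals under randomized Turing reductions.*

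**Proof** The formulas $\Gamma_{m,k}$ are built before any query is asked. So in the same round we can ask, for every pair (m,k), whether some g ≠ 1 satisfies $\Gamma_{m,k}$.

For the second problem, use the network $\langle y,\varphi(x)\rangle+\langle y',\psi(x')\rangle$ and the group generated by G×G and the exchange of (x,y) with (x′,y′). An invariant that exchanges the two halves exists exactly when φ∘g = ψ for some g ∈ G.

For hardness, recall that feasibility of strict polynomial inequalities $p_1>0,\dots,p_k>0$ is complete for the existential theory of the reals (see Matoušek, 2014). Let

$$\varphi(x,u)=\Big(x,\ u\prod_i\mathrm{ReLU}(p_i(x))\Big).$$

If the system is infeasible, then u ↦ −u is an invariant. Suppose it is feasible. A linear invariant must fix x. It must also fix u whenever x lies in the nonempty open solution set, so it is the identity. ■

## 6. Finding invariants in $GL_n(\mathbb R)$ is as easy as SAT

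We now turn to the problem proved NP-hard by Ensign et al. (2017, Theorem 14), allowing ReLUs as well as thresholds.

**Problem 6.1 (FINDGL)**

***Input:*** *A piecewise linear network $\varphi:\mathbb R^n\to\mathbb R^\ell$.*

***Output:*** *An invertible matrix M ≠ I with φ∘M = φ, or DNE if there is none.*

Theorem 7 does not apply, since φ may be discontinuous. Its queries are also nonlinear, so they are not known to lie in NP. We need a different enclosure.

Let d = n+ℓ+1 and pass to the cone over the graph of φ:

$$C=\{(x,y,t)\in\mathbb R^d:\ t>0,\ y=t\,\varphi(x/t)\}.$$

Let $A_0$ be the algebra of linear maps (x,y,t) ↦ (Mx+tv, λy, λt), where M, v and λ are arbitrary. For linear rather than affine invariants, require v = 0. Write $A^\times$ for the invertible elements of an algebra A, and put

$$H=\{g\in A_0^\times:\ gC=C\}.$$

Every element of H has λ > 0. After division by λ, the elements of H are exactly the invariants x ↦ Mx+v of φ. It therefore suffices to compute H.

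Let A be a matrix algebra that contains I and has a rational basis. A *rational character* of A is a unital algebra homomorphism χ: A → ℝ that takes rational values on rational matrices. Define the group

$$A^+=\{a\in A^\times:\ \chi(a)>0\text{ for every rational character }\chi\}.$$

**Theorem 12** *Let φ be a piecewise linear network of size s.*

1. *There is a subalgebra $A\subseteq A_0$ with a rational basis such that $A^+$ is a normal subgroup of H of index at most $2^{\mathrm{poly}(s)}$. Every coset contains an integer matrix of size poly(s).*
2. *A randomized polynomial-time algorithm with a SAT oracle computes, with probability at least $1-2^{-s}$, a basis of A, its rational characters, and integer matrices that together with $A^+$ generate H.*

The proof occupies the rest of this section. An object is *small* if its size is bounded by a fixed polynomial in s.

### 6.1. The continuous part of the group

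Membership in C can be decided by polynomially many sign tests on linear forms. Indeed, once the earlier signs are known, t times the value of any gate at x/t is a linear form in (x,t). After clearing denominators, all coefficients are integers of absolute value at most $2^b$, where b = poly(s).

Let Λ be the set of all integer linear forms on $\mathbb R^d$ that obey this bound. A *cell* is a class of points with the same signs on Λ, so C is a union of cells. A *flat* is a subspace cut out by forms in Λ. Each flat is described by at most d forms. Let Fl(p) be the smallest flat containing p.

For $p\in\mathbb R^d$, define the local cone and its space of translations:

$$C_p=\{z:\ p+\varepsilon z\in C\text{ for all sufficiently small }\varepsilon>0\},$$

$$\mathrm{Lin}(p)=\{v:\ C_p+\tau v=C_p\text{ for all }\tau\in\mathbb R\}.$$

Near p, the set C coincides with $p+C_p$. The cone $C_p$ depends only on the cell of p. Membership of z in $C_p$ depends only on the signs at z of the forms that vanish at p, and for rational p and z it can be tested in polynomial time. It follows that

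$$p\in\mathrm{Fl}(p)\subseteq\mathrm{Lin}(p),\qquad C_{p'}=C_p\ \text{ for all }p'\in\mathrm{Lin}(p)\text{ near }p.\tag{3}$$

Let $\mathcal Y=\{\mathrm{Lin}(p):p\in\mathbb R^d\}$. This family depends only on the set C, so H permutes it.

**Lemma 13** *Every member of $\mathcal Y$ is a flat.*

**Proof** Choose v ∈ Lin(p) such that every form in Λ that vanishes at v vanishes on all of Lin(p). Then Lin(p) ⊆ Fl(v).

For any ε > 0, we have $z\in C_p$ if and only if $v+\varepsilon z\in C_p$. For small ε, the second condition depends only on the values at z of the forms that vanish at v. So $C_p$ is invariant under translation by Fl(v), and Fl(v) ⊆ Lin(p). ■

We can now define the algebra:

$$A=\{a\in A_0:\ aY\subseteq Y\text{ for all }Y\in\mathcal Y\}.$$

**Lemma 14** $A^+\subseteq H$.

**Proof** Fix p and $a\in A^+$. Let Y be the intersection of the members of $\mathcal Y$ that contain p, and let

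$$S=Y\setminus\bigcup\{Y'\in\mathcal Y:\ Y\not\subseteq Y'\}.$$

Both p and ap lie in S. Any p′ ∈ S belongs to Lin(p′), so Y ⊆ Lin(p′). Membership in C is therefore locally constant on S.

Suppose a removed subspace Y∩Y′ has codimension one in Y. Then A acts on the quotient Y/(Y∩Y′) by a rational character, which is positive on a. So p and ap lie on the same side of this hyperplane.

The two points thus lie in one open convex chamber of Y. Removing finitely many subspaces of codimension at least two leaves the chamber connected. Hence p and ap lie in the same component of S, and p ∈ C if and only if ap ∈ C. ■

### 6.2. An enclosure in NP

Certifying that a flat belongs to $\mathcal Y$ appears to require a universal quantifier. We avoid it by a maximality argument. For a matrix algebra B, say that B *moves* a flat Y if there are p and a ∈ B with

$$\mathrm{Fl}(p)=Y\quad\text{and}\quad ap\notin\mathrm{Lin}(p).$$

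**Lemma 15**

1. *If B moves Y, then Y is not B-invariant, and Y is contained in a member of $\mathcal Y$ that is not B-invariant.*
2. *B moves every member of $\mathcal Y$ that is not B-invariant.*
3. *Given φ, a flat Y and an integer basis of B, deciding whether B moves Y is in NP.*

**Proof** The first claim follows from p ∈ Y ⊆ Lin(p).

For the second, let $Y=\mathrm{Lin}(p_0)$ and $aY\not\subseteq Y$. Choose p ∈ Y near $p_0$ that lies in no smaller flat and has ap ∉ Y. These conditions exclude only finitely many proper subspaces of Y. By Lemma 13 and (3), Fl(p) = Y = Lin(p).

For the third, the certificate consists of an integer basis $p_1,\dots,p_j$ of Y, a basis element a of B, a rational vector z and a rational number τ. The verifier sets

$$N=1+2^bd\max_i\|p_i\|_\infty,\qquad p=\sum_iN^ip_i,$$

and checks that $z\in C_p$ and $z+\tau ap\notin C_p$. For μ ∈ Λ, the numbers $\mu(p_i)$ are integers of absolute value less than N. So μ(p) = 0 forces all of them to vanish. Hence Fl(p) = Y, and the certificate is sound.

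Conversely, suppose p′ and a show that B moves Y. We may take a to be a basis element. By Lemma 13, some μ ∈ Λ vanishes on Lin(p′) and has μ(ap′) > 0. The points p in the cell of p′ with μ(ap) > 0 form a convex cone that is open in Y. By (F3), this cone contains an integer basis of Y of polynomial size. The verifier's point p lies in the same cone, so ap ∉ Lin(p). Suitable z and τ then exist, and by (F3) they can be taken of polynomial size. ■

For flats $Y_1,\dots,Y_k$, put

$$B_i=\{a\in A_0:\ aY_j\subseteq Y_j\text{ for all }j\le i\}.$$

Call the sequence a *chain* if $B_{i-1}$ moves $Y_i$ for every i. The algebras then decrease strictly, so k ≤ d². Each has a small basis, computable by linear algebra. By Lemma 15, being a chain is an NP property.

The *signature* of a chain is $(\dim Y_1,\dots,\dim Y_k)$. Order signatures lexicographically, with a sequence ranked above its proper prefixes. A *top chain* is a chain of largest signature.

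**Lemma 16** *In a top chain, every $Y_i$ belongs to $\mathcal Y$, and $B_k=A$. The group H maps top chains to top chains.*

**Proof** Suppose $Y_i\notin\mathcal Y$. By Lemma 15, $Y_i$ is properly contained in a flat Y′ that $B_{i-1}$ moves. Then $Y_1,\dots,Y_{i-1},Y'$ is a chain of larger signature, which is impossible.

It follows that $A\subseteq B_k$. If the inclusion were proper, $B_k$ would move a member of $\mathcal Y$, and the chain could be extended.

Finally, let h ∈ H. Then $hY_i$ belongs to $\mathcal Y$ and is not invariant under $hB_{i-1}h^{-1}$. By Lemma 15, the image of the chain is a chain, and it has the same signature. ■

With a SAT oracle we can find the largest signature, a top chain $\mathbf Y^0$, and hence a small integer basis of A.

We can also list the rational characters. Distinct characters are linearly independent, so there are at most d² of them. The value of a character on a basis matrix is a rational eigenvalue of that matrix, and so is a small integer. Multiplicativity can be checked on the basis. The oracle can therefore find the characters one at a time.

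Now define

$$V=\{g\in A_0^\times:\ g\mathbf Y^0\text{ is a top chain}\}.$$

Since the largest signature is known, membership of a rational matrix in V is an NP property.

**Lemma 17** *V is a union of at most $K=2^{\mathrm{poly}(s)}$ sets $gA^+=A^+g$, each containing a small integer matrix. In particular, V is a K-enclosure for the indicator function of C.*

**Proof** There are at most $2^{\mathrm{poly}(s)}$ top chains. Fix one of the form $\mathbf Y=g\mathbf Y^0$ with g ∈ V. Both chains have algebra A, so $gAg^{-1}=A$. Moreover,

$$gA=\{g'\in A_0:\ g'Y^0_i\subseteq Y_i\text{ for all }i\}.$$

This space has a small integer basis, and the determinant is not identically zero on it. Some combination $g_0$ of that basis, with coefficients in {0,…,d}, is therefore invertible. The elements of V that send $\mathbf Y^0$ to $\mathbf Y$ form the coset $g_0A^\times$.

Conjugation by the rational matrix $g_0$ permutes the rational characters of A, and conjugation by $A^\times$ fixes them. So every element of $g_0A^\times$ normalizes $A^+$.

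The group $A^\times$ splits into at most $2^{d^2}$ cosets of $A^+$, according to the signs of the characters. Each coset is the set of invertible elements of an open cone in A. By (F3), the cone contains a small integer basis of A. Some combination of this basis with coefficients in {1,…,d+1} is invertible. Multiplying it by $g_0$ gives the required small matrix.

The last claim follows from $A^+\subseteq H$, 1 ∈ V and HV = V. ■

Since $A^+\subseteq H\subseteq V$, this proves the first part of Theorem 12.

### 6.3. The finite part of the group

Let f be the indicator function of C, and let β bound the sizes of the matrices in Lemma 17. Call an integer matrix in $A_0^\times$ of size at most β a *candidate*. By (F3), there is a polynomial β′ such that every candidate g ∉ H has a rational point x of size at most β′ with f(gx) ≠ f(x).

Consider ladders made of candidates and such points. There are at most $2^{\mathrm{poly}(s)}$ of them of length L. If E consists of N independent uniform strings, Lemma 5 shows that each is an E-ladder with probability at most $4^{-N}$. For a sufficiently large polynomial N, with probability at least $1-2^{-s-1}$ none of them is.

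Being an E-ladder is an NP property, so the oracle finds a longest one. By Lemma 6, a candidate passes this ladder exactly when it belongs to H. Passing is also an NP property. We have therefore obtained an NP description of a set that lies in H and meets every coset of $A^+$ in H.

It remains to select generators. Give the coset $gA^+$ a *name* consisting of two pieces of data:

- the reduced echelon basis of the space gA;
- for each rational character χ, the values of $M\mapsto\chi(g^{-1}M)$ on that basis, divided by the largest of their absolute values.

Names are computable in polynomial time and can be padded to a common length. Two candidates have the same name exactly when they lie in the same coset. So the names of the elements of $H/A^+$ form a set $\mathcal N$ with an NP description, and $|\mathcal N|\le K$.

In one trial, for each j ≤ L we choose a random affine map over $\mathbb F_2$ from names to j-bit strings. We ask the oracle for a passing candidate whose name maps to zero, and keep it if there is one.

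Consider the value of j with $2|\mathcal N|\le2^j<4|\mathcal N|$. By pairwise independence, any given name is the only member of $\mathcal N$ mapped to zero with probability at least

$$2^{-j}\big(1-|\mathcal N|2^{-j}\big)\ge\frac1{8|\mathcal N|}.$$

If the candidates kept so far generate a proper subgroup of $H/A^+$, then at least half of the names lie outside it. The trial therefore enlarges the subgroup with probability at least 1/16. At most $\log_2K$ enlargements are possible. After $O(\log K+s)$ trials, the candidates generate $H/A^+$ with probability at least $1-2^{-s-1}$. This completes the proof of Theorem 12. ■

**Corollary 18** *FINDGL is equivalent to SAT under randomized polynomial-time Turing reductions.*

**Proof** Apply Theorem 12 with v = 0. If A contains a non-scalar integer basis matrix a, then $NI+a\in A^+$ for any integer N larger than the spectral radius of a. Otherwise $A^+$ consists of scalars, and H has a non-scalar element exactly when one of the computed generators is non-scalar.

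Dividing a non-scalar element of H by its value of λ gives the required matrix M. If there is no such element, the answer is DNE. The reverse reduction is Theorem 14 of Ensign et al. (2017). ■

Ensign et al. reduce their permutation problem FINDP to FINDGL, so the upper bound covers that problem too.

## 7. Conclusions and Future Work

For piecewise linear networks, the NP-hardness of finding one linear invariant is tight up to randomization, and the same oracle yields all linear and affine invariants. For continuous networks with Pfaffian activations, the invariants in an explicitly given affine Lie group can be defined after one round of existential queries. In both cases the universal quantifier is replaced by maximality: a false invariant would extend an object already known to be as long as possible.

These results are reductions and do not make the problems tractable. With the exponential function, decidability of the queries is classically known only under Schanuel's conjecture (Macintyre and Wilkie, 1996).

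Two questions remain. Can the randomness be removed? And does a similar reduction exist for networks that mix thresholds with products, such as transformers with hard attention? Their decision boundaries are curved and their outputs jump, so neither of our enclosures applies.
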